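# The Cost of the Monotone Safeguard in Accelerated Coordinate Descent with Non-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** You and Ma (Pac. J. Optim., 327–338, 2025 [13]) state the same convergence rate for the monotone and non-monotone versions of the accelerated coordinate descent method (ACDM). We separate the two versions on strongly convex functions. We assume that the method is run without the strong convexity parameter, and with fixed constants $L_i$ that overestimate the coordinate Lipschitz constants by at least a fixed factor greater than one. Let $p$ be the smallest sampling probability, and let $\chi$ be the linear rate guaranteed for unaccelerated coordinate descent. The worst-case linear rate of the expected error has order $\chi$ without a safeguard, but only $p\chi$ if a rejected step leaves the iterate unchanged. If a rejected step is replaced by a coordinate step, the order is $\min\{\chi,p^2\}$ for functions that are homogeneous of degree two about the minimizer. For general functions it lies between $\min\{\chi\sqrt p,p^2\}$ and that value. The slowdown can occur on most runs: on a two-variable quadratic with large condition number $\varkappa$, the latter safeguard raises the cost of high accuracy $\varepsilon$ from $O(\sqrt\varkappa\log(1/\varepsilon))$ to $\Omega(\varkappa\log(1/\varepsilon))$ iterations with probability at least $3/4$, from every starting point outside a thin cone.

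**Key words:** *coordinate descent method, non-uniform sampling, monotone acceleration, linear convergence, lower bounds*

**Mathematics Subject Classification:** *65K05, 90C25*

## 1 Introduction

Accelerated methods do not decrease the objective at every iteration. A common remedy, going back to monotone FISTA [4], is to reject a step that increases the objective while updating the auxiliary sequence as usual. The classical convergence proof survives this change, which suggests that the safeguard is harmless. We show that for coordinate methods it can be expensive.

We consider the problem

$$\min_{x\in\mathbb R^n}H(x),\qquad n\ge2, \tag{1.1}$$

with $H$ differentiable. Given $L_1,\dots,L_n>0$, put

$$S=\sum_i\sqrt{L_i},\qquad p_i=\frac{\sqrt{L_i}}S,\qquad p=\min_ip_i,\qquad \|x\|_*^2=\sum_i\frac{L_i}{p_i}x_i^2 .$$

We order the coordinates so that $p_1=p$.

**Assumption 1.1.** There are $\omega\in(0,1)$ and $\chi>0$ such that:

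(a) $|\nabla_iH(x+te_i)-\nabla_iH(x)|\le\omega L_i|t|$ for all $x,t,i$;

(b) $H(y)\ge H(x)+\langle\nabla H(x),y-x\rangle+\frac\chi2\|y-x\|_*^2$ for all $x,y$.

Part (a) says that the $L_i$ are strict overestimates, as happens when they come from rough bounds or from a geometric search. Together, (a) and (b) force $\chi\le\omega p$. We write $x^*$ for the minimizer and $H^*=H(x^*)$. We call $H$ *2-homogeneous* if $H(x^*+tz)-H^*=t^2(H(x^*+z)-H^*)$ for all $z$ and all $t\ge0$. Every quadratic is 2-homogeneous.

Randomized coordinate descent with probabilities $p_i$ reduces the expected error by the factor $1-\chi$ per iteration [10]. The ACDM of [2, 11], run without a strong convexity parameter, has expected error at most $2S^2\|x^0-x^*\|^2/k^2$. Monotone accelerated coordinate methods were studied by Aberdam and Beck [1] and by You and Ma [13]. The latter add backtracking and state this same bound for the monotone and non-monotone versions. The lower bound of Lee and Sidford [7] concerns a whole class of coordinate methods and does not distinguish the versions.

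For full-gradient methods, acceleration without the strong convexity parameter still gives linear convergence [3, 8]. For step sizes below $1/L$, the monotone versions satisfy a bound of the same order [6]. For randomized methods, linear rates without this parameter have been obtained by restarting [5], and in a diffusion model of stochastic momentum on least squares [12]. We know of no earlier result showing that the safeguard can worsen the order of the linear rate of ACDM.

In this paper we determine how far the $O(1/k^2)$ bound can be improved under Assumption 1.1, for three implementations of the safeguard. The table gives the worst-case exponent $\rho$ in a bound $e^{-\rho k}$ on the expected error, up to factors depending only on $\omega$. It holds for all $L_1,\dots,L_n$ and all $\chi\le\omega p/2$. In the last column all $L_i$ equal $L$, and $\kappa=L/\mu$, where $\mu$ is the Euclidean strong convexity parameter.

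| Safeguard | $\rho$ | $1/\rho$ for equal $L_i$ |
|---|---|---|
| none | $\chi$ | $n\kappa$ |
| keep the old iterate | $p\chi$ | $n^2\kappa$ |
| fall back on a coordinate step ($H$ 2-homogeneous) | $\min\{\chi,p^2\}$ | $n\kappa+n^2$ |
| take the better of the two steps | $\chi$ | $n\kappa$ |

The third rule is the one suggested in [13]. Without homogeneity we determine its rate when $\chi\ge p^{3/2}$, and within a factor $p^{-1/2}$ otherwise.

Section 2 defines the methods. Section 3 proves the convergence rates. Section 4 constructs the slow examples, including one on which no backtracking strategy in [13] can change the iterates. Section 5 discusses the limits of the results.

## 2 Monotone ACDMs

**Algorithm 2.1.** ACDM with a safeguard

**Input:** $x^0=v^0\in\mathbb R^n$ and $\alpha_0=1$.

1. For $k=0,1,2,\dots$
2. Set $y^k=(1-\alpha_k)x^k+\alpha_kv^k$, and draw $i=i_k$ independently from $(p_i)_i$.
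3. Set $\tilde x^{k+1}=y^k-L_i^{-1}\nabla_iH(y^k)e_i$ and $\hat x^{k+1}=x^k-L_i^{-1}\nabla_iH(x^k)e_i$.
4. Choose $x^{k+1}$ by one of the rules below.
5. Set $v^{k+1}=v^k-\frac{p_i}{\alpha_kL_i}\nabla_iH(y^k)e_i$, and let $\alpha_{k+1}>0$ solve $\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2$.
6. End for

A step is *accepted* if $H(\tilde x^{k+1})\le H(x^k)$, and *rejected* otherwise. The rules are:

- **Unguarded:** $x^{k+1}=\tilde x^{k+1}$.
- **Keep:** $x^{k+1}=\tilde x^{k+1}$ if the step is accepted, and $x^{k+1}=x^k$ otherwise, as in [4].
- **Fallback:** $x^{k+1}=\tilde x^{k+1}$ if the step is accepted, and $x^{k+1}=\hat x^{k+1}$ otherwise.
- **Best:** $x^{k+1}$ minimizes $H$ over $\{\tilde x^{k+1},\hat x^{k+1}\}$, as in [9]; see also [1].

**Remark 2.2.** The unguarded method is Algorithm 2.1 of [13] with $\sigma=0$ and backtracking exponent $t_{k+1}=0$. The other rules implement step 8 of Algorithm 2.4 there. The fallback rule is formula (2.2) of [13]. That formula is printed with a full gradient and step size $1/L_{i_k}$, which need not decrease $H$. We read it as a coordinate step.

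**Remark 2.3.** Since $1/\alpha_{k+1}=\frac12+(\frac14+1/\alpha_k^2)^{1/2}$, the sequence $\alpha_k$ decreases, and

$$1+k/2\le1/\alpha_k\le1+k,\qquad k\alpha_k\to2. \tag{2.1}$$

In all proofs we replace $x_i$ by $\sqrt{L_i}(x_i-x_i^*)$ and $H$ by $H-H^*$, keeping the probabilities $p_i$. Thus $x^*=0$, $H^*=0$, and the coordinate step sizes equal one. Let $\Pi=\operatorname{diag}(p_i)$ and $w^k=\alpha_k\Pi^{-1}v^k$. Then $\|x\|_*^2=\langle x,\Pi^{-1}x\rangle$, and

$$y^k=(1-\alpha_k)x^k+\Pi w^k,\qquad w^{k+1}=\sqrt{1-\alpha_{k+1}}\,\big(w^k-\nabla_{i_k}H(y^k)e_{i_k}\big). \tag{2.2}$$

The quantity $R=S\|x^0-x^*\|$ of the original problem equals $\|w^0\|$.

## 3 Convergence Analysis

Write $\vartheta=1-\omega$.

**Theorem 3.1.** *Suppose that Assumption 1.1 holds. There are absolute constants $c,C>0$ such that Algorithm 2.1 satisfies*

$$\mathbb E[H(x^k)-H^*]\le\frac{CS^2\|x^0-x^*\|^2}{k^2}\,e^{-c\vartheta\rho k},\qquad k\ge1, \tag{3.1}$$

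*where*

*(i) $\rho=\chi$ for the unguarded and best rules;*

*(ii) $\rho=p\chi$ for the keep rule;*

*(iii) $\rho=\min\{\chi\sqrt p,p^2\}$ for the fallback rule, and $\rho=\min\{\chi,p^2\}$ if, in addition, $H$ is 2-homogeneous.*

Parts (i) and (ii) use the energy of [11] and the standard device of adding a position–velocity cross term. Part (iii) needs another idea, because under the fallback rule $H(x^k)$ can decay much faster than the energy. We use the geometric mean of three potentials.

Fix $k$, condition on $i_0,\dots,i_{k-1}$, and drop the index $k$. Put $f=\nabla H(x)$, $g=\nabla H(y)$, and

$$h=H(x),\qquad K=\tfrac12\|w\|^2,\qquad \mathcal E=h+K,\qquad I=\langle x,\Pi^{-1}w\rangle,$$

$$\Gamma=\sum_ip_ig_i^2,\qquad \Delta=H(y)-h,\qquad J=\langle g,\Pi w\rangle-\Delta .$$

Let $x^{(i)}$ be the next iterate when $i_k=i$, and set

$$r_i=h-H(x^{(i)}),\qquad r=\sum_ip_ir_i,\qquad Z=r+\Delta+J.$$

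For a function $U(x,w)$, write $U^+=U(x^{k+1},w^{k+1})$ and $\bar U=\sum_ip_iU(x^{(i)},w-g_ie_i)$. Thus $\bar U$ is the conditional mean of $U^+$ with the factor $\sqrt{1-\alpha_{k+1}}$ in (2.2) omitted.

Strong convexity gives, for every $\xi\in\mathbb R^n$,

$$\chi\|\xi\|_*^2\le2H(\xi),\qquad \sum_ip_i(\nabla_iH(\xi))^2\ge\chi\max\{2H(\xi),\langle\nabla H(\xi),\xi\rangle\}. \tag{3.2}$$

By the Cauchy–Schwarz inequality,

$$|I|\le2\sqrt{hK/(p\chi)}. \tag{3.3}$$

**Lemma 3.2.** *For each of the four rules:*

*(a) $r_i+\Delta\ge\frac{1+\vartheta}2g_i^2$ and $J\ge\alpha h+p\chi K$. If $\alpha\le\frac12$, then $(f_i-g_i)^2\le4J$ for all $i$.*

*(b) $\mathcal E-\bar{\mathcal E}\ge\max\{J+\vartheta\Gamma/2,\ \vartheta Z/2\}$.*

*(c) $\mathbb E\,\mathcal E_k\le2R^2/k^2$ for $k\ge1$.*

*Proof.* (a) Every rule satisfies $H(x^{(i)})\le H(y-g_ie_i)\le H(y)-(1-\omega/2)g_i^2$. This is the first claim. The second follows from

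$$(1-\alpha)h\ge H((1-\alpha)x)\ge H(y)-\langle g,\Pi w\rangle+\tfrac\chi2\langle w,\Pi w\rangle .$$

Let $D=\langle g,y-x\rangle-\Delta$. The function $H-\langle g,\cdot\rangle$ is minimized at $y$, so a coordinate step for it from $x$ shows that $D\ge\frac12(f_i-g_i)^2$. Moreover $\Pi w=(1-\alpha)(y-x)+\alpha y$ and $\langle g,y\rangle\ge H(y)\ge\Delta$. Hence $J\ge(1-\alpha)D$, which gives the third claim.

(b) Expanding the square gives $\mathcal E-\bar{\mathcal E}=r+\Delta+J-\Gamma/2$. Now use $r+\Delta\ge(1+\vartheta)\Gamma/2$.

(c) Let $\mathcal E'_k=(1-\alpha_k)h_k+K_k$. By (a) and (b), $\bar{\mathcal E}_k\le\mathcal E'_k$. By (2.2), the conditional mean of $\mathcal E'_{k+1}$ is $(1-\alpha_{k+1})\bar{\mathcal E}_k$. Therefore $\mathbb E\mathcal E_{k+1}\le\mathbb E\mathcal E'_k\le\alpha_k^2R^2/2$, and (2.1) applies. □

*Proof of Theorem 3.1.* It suffices to show that

$$\mathbb EH(x^k)\le2e^{-c\vartheta\rho(k-j)}\,\mathbb E\mathcal E_j\qquad\text{for }k\ge j\ge400/\rho. \tag{3.4}$$

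Indeed, for $k\ge800/\rho$ we take $j=\lceil k/2\rceil$ and use Lemma 3.2(c). For smaller $k$, that lemma alone gives (3.1). By (2.1), we may thus assume $\alpha\le\rho/200$. Expectations below are conditional on the past.

(i) For the best rule, (3.2) gives $\mathbb Eh^+\le h-\frac12\sum_ip_if_i^2\le(1-\chi)h$.

For the unguarded rule,

$$\bar I=(1-\alpha)I+2K-\langle g,w\rangle+\|g\|^2-\langle g,y\rangle\ge(1-\alpha)I+\tfrac32K-\langle g,y\rangle .$$

Let $\eta=\vartheta\chi/4$ and $\Psi=(1+\eta)h+K-\eta I$. By (3.3), $|I|\le\mathcal E/\chi$, so $\frac34\mathcal E\le\Psi\le\frac32\mathcal E$. Also $h^+\le H(y)\le\langle g,y\rangle$. Lemma 3.2(b) and (3.2) give $\bar{\mathcal E}\le\mathcal E-2\eta\langle g,y\rangle$. Consequently

$$\mathbb E\Psi^+\le\bar{\mathcal E}+\eta\mathbb Eh^+-\eta\bar I+\frac{\eta\alpha}\chi\bar{\mathcal E}\le\Psi-\eta\mathcal E+\frac{2\eta\alpha}\chi\mathcal E\le\Big(1-\frac\eta3\Big)\Psi .$$

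This implies (3.4).

(ii) We have $\Gamma\ge2\chi H(y)\ge2\chi h^+$. With $\eta=\vartheta p\chi$, Lemma 3.2 gives

$$\mathbb E[(1+\eta)h^++K^+]\le h+(1-\eta)K\le\frac{(1+\eta)h+K}{1+\eta},$$

which implies (3.4).

(iii) Here all $r_i\ge0$, so $\Delta\le Z$, $J\le Z$ and $\Gamma\le2Z$. If $h=0$, the iterate stays optimal, so assume $h>0$. Let $\mathcal A$ be the set of indices for which the step would be accepted, and let $\theta=\sum_{i\in\mathcal A}p_i$. Define

$$M=\frac{p\chi}{\rho^2},\qquad N=\frac{p^2}\rho\mathcal E+Mh,\qquad a=\frac rh,\qquad z=\frac Z{\mathcal E},\qquad u=\frac{p\theta\mathcal E}N .$$

Since $\rho\le\min\{\chi,p^2\}$, we have $M\ge p/\chi$ and $1\le p^2/\rho\le M$. In particular $\mathcal E\le N$, and $p|I|\le N$ by (3.3). Note also that $zu=p\theta Z/N$.

*Step 1: one of $a,z,u$ is large.* For $i\notin\mathcal A$, the fallback step gives $f_i^2\le2r_i$. For $i\in\mathcal A$, Lemma 3.2(a) gives $f_i^2\le4(r_i+\Delta)+8J\le4r_i+8Z$. Hence, by (3.2),

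$$\chi h\le2r+4\theta Z .$$

We distinguish two cases throughout the proof:

- **Case A:** $a\ge\chi/4$.
- **Case B:** $a<\chi/4$. Then $\chi h\le8\theta Z$ and $r\le2\theta Z$. In particular $\mathcal A\ne\emptyset$, so $\theta\ge p$.

In Case B, if $Mh\le N/2$, then $u\ge p^2\mathcal E/N\ge\rho/2$. If $Mh>N/2$, then $zu\ge p\chi h/(8N)\ge\rho^2/16$. Thus in both cases

$$a+z+u\ge\rho/4. \tag{3.5}$$

*Step 2: the cross term.* Let $s_i=g_i$ for $i\in\mathcal A$, and $s_i=f_i$ otherwise. Since $y-x=\Pi w-\alpha x$,

$$\bar I=(1-\alpha\theta)I+2\theta K-\langle s,w\rangle-\langle g,x\rangle-\sum_{i\in\mathcal A}\big(g_i(y_i-x_i)-g_i^2\big)+\sum_{i\notin\mathcal A}g_if_i .$$

The sum over $\mathcal A$ is at most $\frac14\sum_{i\in\mathcal A}(p_iw_i-\alpha x_i)^2\le\theta K+\alpha^2h/\chi$. Each term of the last sum is at least $-\frac14(f_i-g_i)^2\ge-J$, and $np\le1$. Finally, $\sum_ip_is_i^2\le2(r+\theta Z)$, which bounds $\langle s,w\rangle$ by the Cauchy–Schwarz inequality. Using $\theta K\ge\theta\mathcal E-h$, we obtain

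$$\frac{p(\bar I-I)}N\ge u-\frac{ph}N-\frac{2\sqrt{p(r+\theta Z)\mathcal E}}N-\frac{p\langle g,x\rangle}N-z-2\alpha. \tag{3.6}$$

We bound the three fractions on the right.

The first is at most $p/M\le\chi\le4a$ in Case A. In Case B, $(ph)^2\le8p^2h\theta Z/\chi\le8p\theta ZN$. So it is always at most $4a+3\sqrt{zu}$.

For the second, use $N\ge2\sqrt{Mh\mathcal E}$ in Case A to get the bound $\sqrt{pa/M}+2\sqrt{zu}\le2a+2\sqrt{zu}$. In Case B it is at most $2\sqrt{3zu}$. So it is always at most $2a+4\sqrt{zu}$.

For the third, suppose first that $H$ is 2-homogeneous. Euler's identity and convexity give

$$\langle g,x\rangle=2H(y)-\langle g,y-x\rangle\le2h+\Delta\le2h+Z .$$

The fraction is then at most $8a+z+6\sqrt{zu}$. For general $H$ we have $\rho\le\chi\sqrt p$, so $M\ge1/\chi$, and

$$\langle g,x\rangle\le\sqrt\Gamma\,\|x\|_*\le2\sqrt{ZMh}.$$

In Case A, the inequality $N\ge2p\sqrt{Mh\mathcal E/\rho}$ bounds the fraction by $\sqrt{z\rho}\le a+z$. In Case B, $\theta\ge p$ bounds it by $2\sqrt{zu}$. Thus the bound $8a+z+6\sqrt{zu}$ holds here too.

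Since $13\sqrt{zu}\le u/2+85z$, inequality (3.6) yields

$$p(\bar I-I)\ge N\big(u/2-14a-87z-2\alpha\big). \tag{3.7}$$

*Step 3: the potential.* Let $\eta=\vartheta/400$ and $\Theta=N-\eta pI$, so that $N/2\le\Theta\le2N$. We have $\bar N\le N$. The factor $\sqrt{1-\alpha_{k+1}}$ increases the mean of $\Theta$ by at most $\eta\alpha\bar N$. By (3.7) and Lemma 3.2(b),

$$\frac{\mathbb Eh^+}h=1-a,\qquad \frac{\mathbb E\mathcal E^+}{\mathcal E}\le1-200\eta z,\qquad \frac{\mathbb E\Theta^+}\Theta\le1-\frac\eta4u+28\eta a+174\eta z+6\eta\alpha .$$

Set $\Psi=(h\,\mathcal E\,\Theta)^{1/3}$. The arithmetic–geometric mean inequality and (3.5) give

$$\frac{\mathbb E\Psi^+}\Psi\le1-\frac\eta{12}(a+z+u)+2\eta\alpha\le1-\frac{\eta\rho}{96}.$$

Since $(M/2)^{1/3}h\le\Psi\le(4M)^{1/3}\mathcal E$, this proves (3.4). □

## 4 Examples and Lower Bounds

Call iteration $k$ *active* if $i_k=1$, and *idle* otherwise.

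### 4.1 A quadratic on which the safeguard traps the iterates

Consider

$$H(x)=\frac\lambda2\sum_iL_ix_i^2,\qquad0<\lambda<1. \tag{4.1}$$

It satisfies Assumption 1.1 with $\omega=\lambda$ and $\chi=\lambda p$. Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, and put

$$P(\lambda)=\Pr\Big(\sum_{l\ge1}(1-\lambda)^{l-1}\xi_l<2\Big)>0 .$$

For $\lambda\ge3/4$, conditioning on $\xi_2,\xi_3,\dots$ gives

$$1-P(\lambda)\le e^{-2}\prod_{j\ge1}(1-4^{-j})^{-1}\le\tfrac32e^{-2}<\tfrac14 .$$

**Theorem 4.1.** *Let $0<\lambda<1$ and $0<P_0<P(\lambda)$. There are $p_0,c,C>0$, depending only on $\lambda$ and $P_0$, with the following property. If $p\le p_0$, and the keep or fallback rule is applied to (4.1) from $x^0=e_1$, then with probability at least $P_0$,*

$$H(x^k)\ge c\,k^{-2}e^{-Cp^2k}H(x^0)\qquad\text{for all }k\ge1. \tag{4.2}$$

In this example $v^k$ stays uphill of $x^k$. Idle steps are rejected, and active steps are accepted although they make almost no progress. The fallback step is therefore never taken when it would help.

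*Proof.* Only the first coordinates move, so we treat the iterates as scalars and rescale to $x^0=v^0=1$. Let $T_1<T_2<\cdots$ be the active iterations, and put $q_m=p/\alpha_{T_m}$. For a small $\zeta>0$, set

$$\beta=(1+\zeta)(1-\lambda)<1,\qquad b_m=(1+\zeta)\lambda\sum_{l\ge m}\beta^{l-m}q_l .$$

*A good event.* We may realize $T_m+1=\sum_{l\le m}\lceil\xi_l/\ell\rceil$, where $\ell=-\log(1-p)\in[p,2p]$. Let $\Sigma_m=\xi_1+\dots+\xi_m$. By (2.1), $\Sigma_m/4\le q_m\le\Sigma_m+m$, and $q_m\to\Sigma_m/2$ as $p\to0$. By dominated convergence, almost surely

$$\lim_{\zeta\to0}\lim_{p\to0}b_1=\tfrac12\sum_l(1-\lambda)^{l-1}\xi_l .$$

Using also the strong law for $\Sigma_m$, we can fix $\zeta$, $Q$ and $p_0$ such that, for $p\le p_0$, the event

$$\mathcal G=\{b_1\le1-\zeta,\quad m/Q\le q_m\le Qm\ \text{ for all }m\}$$

has probability at least $P_0$. We work on $\mathcal G$.

Since $q_m$ increases, $q_m\le b_m$. The bounds defining $\mathcal G$ give $b_m\le Bq_m$, where $B$ depends only on $\lambda,\zeta,Q$. Decrease $p_0$ so that $pB\le\zeta/(1+\zeta)$ and $pQ\le1/2$. Put

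$$\gamma_m=\lambda q_m+(1-\lambda)b_{m+1}=\frac{b_m}{1+\zeta}.$$

Then $\alpha_{T_m}\gamma_m\le pB$, and hence $\gamma_m\le(1-\alpha_{T_m}\gamma_m)b_m$.

*The induction.* Let $X_m,V_m,Y_m$ be the values of $x,v,y$ at iteration $T_m$, and let $d_m=V_m-b_mX_m$. We claim that

$$0<X_m\le V_m,\qquad d_m\ge\zeta(1-pB)^{m-1},\qquad(1-\lambda)Y_m\le X_m .$$

This holds for $m=1$, since $X_1=V_1=Y_1=1$. Assume it for $m$. Step $T_m$ is then accepted and produces

$$X=(1-\lambda)Y_m,\qquad V=V_m-\lambda q_mY_m .$$

Write $\alpha=\alpha_{T_m}$. As $Y_m\le X_m+\alpha V_m$,

$$V-b_{m+1}X=V_m-\gamma_mY_m\ge(1-\alpha\gamma_m)d_m\ge\zeta(1-pB)^m. \tag{4.3}$$

If $q_m>1$, then $b_{m+1}>1$, so (4.3) is also a lower bound for $V-X$. If $q_m\le1$, then $m\le Q$, and we use the identity

$$V-X=(1-\alpha)(V_m-X_m)+(1-q_m)\lambda Y_m .$$

We have $q_1\le1-\zeta$ and $\alpha_{T_l}\le pQ\le\frac12$ for all $l$. Iterating the identity gives $V-X\ge2^{-Q}\zeta\lambda$.

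In either case $V>X>0$. Each subsequent idle step proposes $y>X$, is rejected, and changes neither $x$ nor $v$. Thus $X_{m+1}=X$ and $V_{m+1}=V$. Finally, $\alpha_{T_{m+1}}\le\alpha$ and $X\le X_m$ imply

$$Y_{m+1}\le(1-\alpha)X_m+\alpha V=(1-p\lambda)Y_m. \tag{4.4}$$

So $(1-\lambda)Y_{m+1}\le(1-p\lambda)X_{m+1}$, and the induction is complete.

*Conclusion.* If exactly $m\ge1$ active steps precede iteration $k$, then $m\le Qq_m\le Qpk$. Hence

$$x^k=(1-\lambda)Y_m\ge(1-\lambda)\alpha_{T_m}d_m\ge\frac cke^{-Cp^2k}.$$

If there are none, then $x^k=1$. This proves (4.2). □

### 4.2 Two variables and general starting points

For two variables, the trap does not depend on a special starting point.

**Theorem 4.2.** *Let $n=2$, and let $\lambda,P_0$ be as in Theorem 4.1. There are $p_0,c,C>0$, depending only on $\lambda$ and $P_0$, with the following property. If $p\le p_0$, $x^0\ne0$ and $|x_2^0|\le|x_1^0|/p$, then with probability at least $P_0$ the fallback rule applied to (4.1) satisfies*

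$$H(x^k)\ge c\,p^4k^{-2}e^{-Cp^2k}H(x^0)\qquad\text{for all }k\ge1 .$$

*Proof.* After normalization and scaling, $x^0=(1,s)$ with $|s|\le p^{-2}$. We compare this run with the run from $(1,0)$ that uses the same indices, on the event $\mathcal G$.

In the run from $(1,0)$, every decision at a time $k\ge T_1$ has the margin

$$|H(\tilde x^{k+1})-H(x^k)|\ge c\,p\,k^{-2}e^{-Cp^2k}. \tag{4.5}$$

For idle steps this follows from $y-x=\alpha_k(v-x)$ and the lower bounds on $x$ and $v-x$ proved above. For active steps it follows from (4.4), the first active step being immediate.

We now bound the second coordinates $(x_2,w_2)$ in the run from $(1,s)$. Before $T_1$, the first coordinates of $x$ and $v$ stay equal to one, and only index 2 is drawn. Put $h_2=\lambda x_2^2/2$ and $K_2=p_2w_2^2/2$. Then

$$h_2^+\le\tfrac\lambda2y_2^2-(1-\tfrac\lambda2)g_2^2,\qquad K_2^+\le K_2-p_2w_2g_2+\tfrac12g_2^2,\qquad p_2w_2g_2\ge\tfrac\lambda2y_2^2-h_2+\lambda p_2K_2 .$$

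Since $g_2^2\ge2\lambda h_2^+$ and $p_2\ge\frac12$, we obtain

$$(1+\lambda(1-\lambda))h_2^++K_2^+\le h_2+(1-\lambda/2)K_2 .$$

So up to time $T_1$, the pair $(x_2,w_2)$ decays geometrically at a rate depending only on $\lambda$.

Suppose that the two runs make the same decisions at times $T_1,\dots,k-1$. By (2.2), a rejected idle step multiplies $2|x_2|+|w_2|$ by at most $1-\lambda/2$. An accepted active step multiplies it by at most $3$, and there are at most $Qpk$ such steps. For small $p_0$, the second coordinate therefore contributes at most $Cp^{-4}e^{-c_1k}$ to each of $H(x^k)$ and $H(\tilde x^{k+1})$. Here $c_1>0$ depends only on $\lambda$.

Since $k\ge T_1\ge1/(Qp)-1$, this contribution is smaller than the margin (4.5) when $p_0$ is small. The decisions at time $k$ thus agree too. By induction, the two runs have the same first coordinates. Now apply (4.2) and $1+s^2\le2p^{-4}$. □

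**Corollary 4.3.** *Fix $\lambda\in[3/4,1)$, and take the function and starting point of Theorem 4.1 or 4.2. Let $p$ be sufficiently small and $0<\varepsilon\le p^{10}$. There are $c,C>0$, depending only on $\lambda$, such that:*

*(i) the unguarded method has $\mathbb EH(x^k)\le\varepsilon H(x^0)$ for all $k\ge Cp^{-1}\log(1/\varepsilon)$;*

*(ii) with probability at least $3/4$, the fallback rule has $H(x^k)>\varepsilon H(x^0)$ for all $k\le cp^{-2}\log(1/\varepsilon)$.*

*Proof.* Part (i) follows from Theorem 3.1 and $R^2\le2H(x^0)/(\lambda p^2)$. In the range of (ii), with $c$ small, both lower bounds are at least a constant times $\varepsilon^{9/10}\log^{-2}(1/\varepsilon)H(x^0)$. □

For equal $L_i$ we have $1/p=n$. For two variables with condition number $\varkappa=L_2/L_1$, we have $1/p=1+\sqrt\varkappa$.

**Remark 4.4.** Backtracking does not remove the two-variable example. On (4.1), the test in step 7 of [13] holds with exponent $t$ exactly when $\lambda\delta^t\le1$ or the sampled partial derivative vanishes. Take $\delta=2$ as in the experiments there, $\lambda=\pi/4$, rational $L_1,L_2$, and $x_1^0x_2^0\ne0$. Along any finite sequence of indices and decisions, coordinate $i$ of a trial point $y$ equals $x_i^0$ times a polynomial in $\lambda$. This polynomial has algebraic coefficients and constant term one, so it does not vanish at $\pi/4$. Only $t=0$ passes the test. Hence Corollary 4.3 applies to the two adaptive algorithms of [13], with $\sigma=0$ and the fallback rule, whatever backtracking strategy is used.

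### 4.3 Worst-case rates

Fix $L_1,\dots,L_n$, $\omega$, $\chi$ and a rule. Let $W_k$ be the supremum of $\mathbb E[H(x^k)-H^*]/R^2$ over all $H$ satisfying Assumption 1.1 and all $x^0\ne x^*$. Define

$$\rho^*=\liminf_{k\to\infty}\Big(-\frac1k\log W_k\Big).$$

Define $\rho_2^*$ in the same way, using only 2-homogeneous functions. Clearly $\rho^*\le\rho_2^*$.

**Theorem 4.5.** *Let $0<\omega<1$ and $0<\chi\le\omega p/2$. With constants depending only on $\omega$:*

*(i) $\rho^*\asymp\rho_2^*\asymp\chi$ for the unguarded and best rules;*

*(ii) $\rho^*\asymp\rho_2^*\asymp p\chi$ for the keep rule;*

*(iii) $c\min\{\chi\sqrt p,p^2\}\le\rho^*\le\rho_2^*\asymp\min\{\chi,p^2\}$ for the fallback rule.*

*Proof.* Theorem 3.1 gives the lower estimates on the rates. It remains to construct slow 2-homogeneous examples. Put $\lambda=\chi/p\le\omega/2$.

*The three monotone rules.* In normalized coordinates, take

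$$H(x)=\psi(x_1)+\frac\omega2\sum_{i\ge2}x_i^2,\qquad\psi(t)=\begin{cases}\lambda t^2/2,&t\ge0,\\ \nu t^2/2,&t\le0,\end{cases}\qquad x^0=-e_1,$$

where $\nu\in[\omega/2,\omega]$ is chosen below. Assumption 1.1 holds, $R=1/p$, and the iterates are again scalars.

Let $j=\lceil8/(\omega p)\rceil$ and $q=p/\alpha_j\ge4/\omega$. Define

$$\tau_{j+1}=1,\qquad\tau_{l+1}=\tau_l+\alpha_l(q-\tau_l),$$

so that $q-\tau_l=(q-1)\alpha_{l-1}^2/\alpha_j^2$. Let $m$ be the first index with $\tau_m\ge3/(2\omega)$. The increments are at most $p\le\frac12$, so $\tau_m\le2/\omega\le q/2$. It follows that $\alpha_{m-1}^2\ge\alpha_j^2/2$. Hence $m\le C/p$ and $\tau_m-\tau_{m-1}\ge p/3$.

Given $k\ge m$, choose

$$\epsilon=\frac\omega{16k}e^{-8p\chi k}\le\frac{\omega p}{16},\qquad\nu=\frac{1+\epsilon}{\tau_m}\in[\omega/2,\omega].$$

Consider the event that $j$ is the only active iteration before $m$, and that at most $4pk$ of the iterations $m,\dots,k-1$ are active. By independence and Markov's inequality, its probability is at least $\frac34p(1-p)^{m-1}\ge cp$.

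On this event, iteration $j$ produces $x=\nu-1$ and $v=q\nu-1\ge1$. The following idle steps propose the points $\nu\tau_l-1$ for $l\le m$. These increase to $\nu\tau_m-1=\epsilon$, and the preceding point is at most $\epsilon-\omega p/6<-\epsilon$. As $\lambda\le\nu$, every one of these steps strictly decreases $H$. All three rules therefore reach $x^m=\epsilon$ and $v^m\ge1$.

For $m\le l\le k$, let $n_l$ be the number of active iterations among $m,\dots,l-1$. We claim that $0<x^l\le\epsilon$ and $v^l\ge e^{-2\chi n_l}$. If this holds at some $l<k$, then $\alpha_lv^l\ge16\epsilon$. So

$$(1-\lambda)y^l>x^l,\qquad y^l\le\tfrac32\alpha_lv^l .$$

The step is rejected, whether it is idle or active. An idle step changes neither $x$ nor $v$. An active step multiplies $v$ by at least $1-\frac32\chi\ge e^{-2\chi}$. It leaves $x$ unchanged under the keep rule, and multiplies $x$ by $1-\lambda\ge e^{-2\lambda}$ under the other two rules. This proves the claim.

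We conclude that $x^k=\epsilon$ for the keep rule, and $x^k\ge\epsilon e^{-8\chi k}$ for the other two. Thus, for $k\ge C/p$,

$$W_k\ge\frac{cp^2\chi}{k^2}\times\begin{cases}e^{-16p\chi k}&\text{for the keep rule},\\ e^{-24\chi k}&\text{for the fallback and best rules}.\end{cases}$$

For the fallback rule, Theorem 4.1 with curvature parameter $\omega$ also gives $\rho_2^*\le Cp^2$ when $p\le p_0(\omega)$. When $p>p_0(\omega)$, this bound follows from $\rho_2^*\le24\chi$.

*The unguarded rule.* Take (4.1) and $x^0=e_1$. The following calculation is valid for any $\lambda\in(0,1]$. We have

$$\mathcal E-\bar{\mathcal E}=(2\alpha-\alpha^2)h+\lambda p^2K+\tfrac{1-\lambda}2pg_1^2,\qquad g_1^2\le4\lambda\mathcal E .$$

Therefore

$$\mathbb E\mathcal E_{k+1}\ge(1-\varrho-3\alpha_k)\mathbb E\mathcal E_k,\qquad\varrho=\lambda p^2+2\lambda(1-\lambda)p\le\tfrac12. \tag{4.6}$$

Each $\mathbb E\mathcal E_k$ is positive, since all the previous steps may be idle. Moreover, $\mathbb EH(x^{k+1})\ge(1-p)\mathbb EH(y^k)$ and $pw^k=y^k-(1-\alpha_k)x^k$. So $\mathbb E\mathcal E_k$ is at most a multiple, independent of $k$, of $\mathbb EH(x^k)+\mathbb EH(x^{k+1})$. By (4.6), the linear rate on this instance is at most $2\varrho$. With $\lambda=\chi/p$, this gives $\rho_2^*\le6\chi$. □

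## 5 Discussions

Under Assumption 1.1, implementations of the monotone step that share the classical $O(1/k^2)$ bound can have linear rates that differ by a factor of order $1/p\ge n$. The loss is avoidable. The best rule is monotone and retains the order of the unguarded worst-case rate, at the price of evaluating $\hat x^{k+1}$ and $H(\hat x^{k+1})$ at every iteration.

The condition $\omega<1$ matters, since with exact constants the comparison can be reversed. On (4.1) with $\lambda=1$ and $x^0=e_1$, each monotone rule reaches the minimizer at the first active step, so $\mathbb EH(x^k)=(1-p)^kH(x^0)$. By (4.6), the unguarded method has linear rate at most $2p^2$ in expectation there. Our examples are therefore consistent with the speedups reported in [13, Table 1].

Three questions remain open.

1. For the fallback rule on general functions with $\chi<p^{3/2}$, our bounds differ by a factor of up to $p^{-1/2}$.
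2. We have not determined the worst-case rates of the keep and fallback rules when $\omega=1$.
3. The trap of Sections 4.1 and 4.2 occurs with constant probability on a fixed quadratic. The sharp bound $p\chi$ for the keep rule instead uses a function depending on $k$ and an event of probability of order $p$. The rate of that rule on typical runs may be better.
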